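\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\large\bf Elementary proofs for two log-gases with an extensive\\ external charge}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\begin{quote}\small
Baker, Forrester and Pearce used Jack polynomials to prove two results on eigenvalue distributions with a one-body exponent proportional to the number $N$ of eigenvalues. One is the reproducing property of the Poisson kernel with scalar mean, for all $\beta>0$. The other is the pointwise limit of the global density of the Laguerre ensemble, for even $\beta$. We give short, self-contained proofs of both. The first reduces to the mean value property of an analytic function of one variable. The second needs only integration by parts and the Cauchy--Schwarz inequality, and it works for every fixed $\beta>0$. For a Laguerre parameter between $0$ and a constant times $N$, it gives the Marchenko--Pastur density with error $O((\log N)^{-1/6})$, uniformly at points $x\ge\delta N$, for any fixed $\delta>0$.
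\end{quote}

\section{Introduction}

Several classical ensembles of random matrices have an eigenvalue probability density function (p.d.f.) which is the Boltzmann factor of a one-dimensional log-gas at inverse temperature $\beta$. Matrix symmetries select $\beta=1,2,4$, but the gas is defined for all $\beta>0$. On the unit circle, with $z_j=e^{i\theta_j}$, the basic example is the circular ensemble
\begin{equation}\label{circ}
p_0(z)=\frac1{C_{\beta N}}\prod_{1\le j<k\le N}|z_k-z_j|^\beta .
\end{equation}
For $|\mu|<1$, a fixed attracting charge at $1/\bar\mu$, of strength proportional to $N$, deforms this into
\begin{equation}\label{poisson}
p_\mu(z)=p_0(z)\prod_{j=1}^N J(z_j)^{1+\beta(N-1)/2},
\qquad J(z):=\frac{1-|\mu|^2}{|1-\bar\mu z|^2},
\end{equation}
which is known as the Poisson kernel. On the half line there is the Laguerre ensemble
\begin{equation}\label{lag}
p(\lambda)=\frac1{Z}\prod_{j=1}^N\lambda_j^{\beta a/2}e^{-\beta\lambda_j/2}
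\prod_{1\le j<k\le N}|\lambda_k-\lambda_j|^\beta,\qquad \lambda_j>0 .
\end{equation}
Here the choice $a=YN$ places an extensive repelling charge at the origin.

Baker, Forrester and Pearce \cite{BFP} proved two results on these gases which go beyond the three matrix couplings. They showed that (\ref{poisson}) reproduces analytic functions for all $\beta>0$, and they computed the limiting density of (\ref{lag}) with $a=YN$ for all even $\beta$. Both proofs rest on Jack polynomial theory. We take these two results to be the main theorems of \cite{BFP}, and they are the subject of this paper. That work also discusses the variance of linear statistics and the soft edge at $\beta=2$, neither of which is treated here.

In Section 2 we prove the reproducing property in a few lines, using a change of variables due to Hua. In Section 3 we prove the density formula for all $\beta>0$ and $Y\ge0$, pointwise on the open half line. No special functions are used, and the normalizations $C_{\beta N}$ and $Z$ are never evaluated. Neither proof depends on any of the works cited.

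\section{The Poisson kernel}

\subsection{Background}

The matrix Poisson kernel describes chaotic scattering when the scattering matrix has nonzero mean \cite{MPS,Br}. Its reproducing property goes back to Hua \cite{Hua}. When the mean is $\mu$ times the identity, the eigenvalue p.d.f.\ is (\ref{poisson}) with $\beta=1,2$ or $4$. The extension to all $\beta$ in \cite[\S2.2]{BFP} uses the orthogonality, completeness and norms of the Jack polynomials, together with a generalized binomial theorem.

The classical route to a Poisson formula is different: one moves the mean value property by an automorphism of the domain, as Hua does for matrices. The automorphism needed here already appears in \cite[\S2.3]{BFP}, where it is used to compute correlations. Our only contribution in this section is to observe that the classical argument needs nothing from (\ref{circ}) but its invariance under a common rotation, and so applies for every $\beta$.

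\subsection{The reproducing property for all $\beta>0$}

The result is as follows. \emph{Let $\beta>0$, $N\ge1$ and $|\mu|<1$. If $f$ is analytic in the open unit polydisc and continuous on its closure, then}
\begin{equation}\label{rep}
\int_{[0,2\pi]^N}f(z_1,\dots,z_N)\,p_\mu(z)\,d\theta_1\cdots d\theta_N=f(\mu,\dots,\mu).
\end{equation}
It is not necessary for $f$ to be symmetric.

To prove this, substitute
\[
u_j=\frac{z_j-\mu}{1-\bar\mu z_j},\qquad\text{that is,}\qquad
z_j=\phi(u_j):=\frac{u_j+\mu}{1+\bar\mu u_j}.
\]
The map $\phi$ is an automorphism of the unit disc, and permutes the unit circle. We have
\[
u_k-u_j=\frac{(1-|\mu|^2)(z_k-z_j)}{(1-\bar\mu z_j)(1-\bar\mu z_k)},
\]
so that $|u_k-u_j|=J(z_j)^{1/2}J(z_k)^{1/2}|z_k-z_j|$ and $|du_j|=J(z_j)\,d\theta_j$. Each index lies in $N-1$ pairs, and hence $p_0(u)\prod_j|du_j|=p_\mu(z)\prod_jd\theta_j$. The left side of (\ref{rep}) is therefore $g(1)$, where
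\[
g(t):=\int f\bigl(\phi(tu_1),\dots,\phi(tu_N)\bigr)\,p_0(u)\prod_{j=1}^N|du_j|,\qquad |t|\le1 .
\]
This function is analytic in the open disc and continuous on the closed disc. It is constant on $|t|=1$, because $p_0$ is rotation invariant. By the mean value property $g(1)=g(0)=f(\mu,\dots,\mu)$, which proves (\ref{rep}).

Since $p_\mu$ is bounded, (\ref{rep}) extends to every $f$ in the Hardy space $H^1$ of the polydisc: apply it to $f(rz)$ and let $r\uparrow1$.

\section{The Laguerre ensemble with an extensive exponent}

\subsection{Background}

With $a=N$, the p.d.f.\ (\ref{lag}) governs the reciprocals of the delay times in a chaotic cavity \cite{BFB}. For Wishart matrices with $a$ proportional to $N$, the limiting density is the law of Marchenko and Pastur \cite{MP}.

For even $\beta$, the derivation in \cite[\S3.3]{BFP} starts from a Jack polynomial duality \cite{BF}, which writes the density as a $\beta$-fold contour integral. This is analyzed by the saddle point method, and the constant is assembled from the integrals of Selberg, Morris and Mehta. The same approach was carried further in \cite{DF}; see \cite{Fo} for a survey.

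For general $\beta$, weak convergence is known \cite{DE}, as are results on short intervals \cite{SW} and the bulk limit of the point process \cite{JV}. These control integrals of the density, and do not by themselves give its value at a point. We are not aware of an earlier proof of the pointwise limit for general $\beta$.

\subsection{The density for all $\beta>0$}

The one-body density and its expected approximation are
\[
\rho(x):=N\int_{(0,\infty)^{N-1}}p(x,\lambda_2,\dots,\lambda_N)\,d\lambda_2\cdots d\lambda_N,
\qquad
\sigma(x):=\frac{\sqrt{\bigl(4Nx-(x-a)^2\bigr)_+}}{2\pi x},
\]
where $y_+=\max(y,0)$. We will establish the following. \emph{Fix $\beta,A,\delta>0$. There is a constant $C=C(\beta,A,\delta)$ such that}
\begin{equation}\label{main}
|\rho(x)-\sigma(x)|\le C(\log N)^{-1/6}
\qquad\textit{whenever}\quad N\ge150,\quad 0\le a\le AN,\quad x\ge\delta N .
\end{equation}
In particular, for $a=YN$ with $Y\ge0$, and for every $t>0$,
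\begin{equation}\label{limit}
\lim_{N\to\infty}\rho(4Nt)=\frac1{2\pi t}\sqrt{\bigl(t-(t-Y/4)^2\bigr)_+}\, .
\end{equation}
This is the formula of \cite[\S3.3]{BFP}. There the system has $N+1$ particles, with $a=YN$ and $x=4Nt$. That convention gives the same limit, because (\ref{main}) is uniform and $\sigma$ is a continuous function of $a/N$ and $x/N$. The interior of the support, its exterior and its positive endpoints are all covered by one argument. We do not claim that the rate is sharp.

The proof starts from a variance identity (Section 3.3), which is then used twice. In Section 3.4 it determines the density smoothed over a length $\eta$. This step is the second moment case of the loop equation argument of Bourgade, Mody and Pain \cite{BMP}, adapted to the Laguerre weight; loop equations for general $\beta$ were developed by Johansson \cite{Jo}. In Section 3.5 the same identity removes the smoothing. The idea there comes from the Mermin--Wagner arguments for the absence of crystalline order \cite{Me,FP}: a displacement that is spread over many scales costs little energy. We combine it with the device, familiar from Malliavin calculus \cite{Nu}, of recovering a density by integrating by parts against a function with a jump.

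From now on $N,a,x$ are as in (\ref{main}), and $C$ denotes constants depending only on $\beta,A,\delta$. We put $\kappa=\beta/2$, write $\av{\cdot}$ for the average with respect to (\ref{lag}), and set $\|G\|=\av{|G|^2}^{1/2}$.

\subsection{Integration by parts}

Call $\xi$ a \emph{displacement} if it is a complex rational function, bounded on $[0,\infty)$, with $\xi(0)=0$. Write $\xi[u,v]=(\xi(u)-\xi(v))/(u-v)$, with $\xi[u,u]=\xi'(u)$, and define
\begin{equation}\label{D}
D_\xi:=\sum_j\xi'(\lambda_j)+\kappa\sum_{j\ne k}\xi[\lambda_j,\lambda_k]
+\kappa\sum_j\xi(\lambda_j)\Bigl(\frac a{\lambda_j}-1\Bigr).
\end{equation}
This function is smooth and bounded on $[0,\infty)^N$, with bounded gradient. Logarithmic differentiation of (\ref{lag}) shows that $D_\xi\,p=\sum_j\partial_j\bigl(\xi(\lambda_j)p\bigr)$ wherever the $\lambda_j$ are distinct.

As a function of $\lambda_j$, the product $\xi(\lambda_j)p$ is absolutely continuous and vanishes at $0$ and $\infty$. Its derivative is integrable over $(0,\infty)^N$, the worst singularity being $|\lambda_j-\lambda_k|^{\beta-1}$. So for smooth bounded $G$ with bounded gradient,
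\begin{equation}\label{ibp}
\av{D_\xi G}=-\av{XG},\qquad X:=\sum_j\xi(\lambda_j)\partial_j .
\end{equation}
Next let $F=\sum_jf(\lambda_j)$, where $f$ is bounded, has a bounded continuous derivative on each side of $x$, and jumps by $+1$ at $x$. Integrating by parts on $(0,x)$ and $(x,\infty)$ separately produces a boundary term from each variable, and gives
\begin{equation}\label{jump}
\av{D_\xi F}=-\Bigl\langle\sum_j\xi(\lambda_j)f'(\lambda_j)\Bigr\rangle-\xi(x)\rho(x).
\end{equation}

To compute $\|D_\xi\|$, let $\zeta=\xi\,\overline{\xi'}$ on $[0,\infty)$, which is again a displacement. Direct differentiation gives
\[
\bigl(\xi(u)\partial_u+\xi(v)\partial_v\bigr)\overline{\xi[u,v]}=\zeta[u,v]-|\xi[u,v]|^2,
\qquad \xi\,\overline{\xi''}=\zeta'-|\xi'|^2,
\]
and therefore
\[
X\overline{D_\xi}=D_\zeta-\sum_j|\xi'(\lambda_j)|^2-\kappa\sum_{j\ne k}|\xi[\lambda_j,\lambda_k]|^2
-\kappa a\sum_j\frac{|\xi(\lambda_j)|^2}{\lambda_j^2}.
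\]
By (\ref{ibp}) with $G=1$ we have $\av{D_\zeta}=0$. Taking $G=\overline{D_\xi}$ thus identifies $\|D_\xi\|^2$ with the mean of the last three terms, with their signs reversed. (This is the usual equality of the two expressions for Fisher information.) In particular
\begin{equation}\label{var}
\|D_\xi\|^2\le(1+\kappa)\,E(\xi,\xi),
\end{equation}
where $E$ is the sesquilinear form
\[
E(\xi,\chi):=\Bigl\langle\sum_{j,k}\xi[\lambda_j,\lambda_k]\,\overline{\chi[\lambda_j,\lambda_k]}
+a\sum_j\frac{\xi(\lambda_j)\overline{\chi(\lambda_j)}}{\lambda_j^2}\Bigr\rangle .
\]

Only one family of displacements will be needed. For $1\le\eta\le\sqrt N$ put $z=x+i\eta$ and
\[
\psi_\eta(\lambda):=\frac{\lambda(x-z)}{x(\lambda-z)},\qquad
s_\eta:=\sum_j\frac1{\lambda_j-z}.
\]
Note that $\psi_\eta(x)=1$, that $|z|\le Cx$, and that
\begin{equation}\label{ward}
\sum_j\frac1{|\lambda_j-z|^2}=\frac{\im s_\eta}{\eta}.
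\end{equation}
The divided differences of $\psi_\eta$ factorize:
\[
\psi_\eta[u,v]=\frac{i\eta z}{x(u-z)(v-z)},\qquad
\frac{\psi_\eta(u)}u=\frac{-i\eta}{x(u-z)} .
\]
Hence, for a second point $w=x+ih$ with $1\le h\le\sqrt N$,
\[
E(\psi_\eta,\psi_h)=\frac{\eta h}{x^2}\av{z\bar w\,T^2+aT},\qquad
T:=\sum_j\frac1{(\lambda_j-z)(\lambda_j-\bar w)}=\frac{s_\eta-\overline{s_h}}{i(\eta+h)} .
\]
Since $a/x^2\le C/N\le C/(\eta+h)$, we obtain the estimate on which both of the remaining steps rest,
\begin{equation}\label{key}
|E(\psi_\eta,\psi_h)|\le C\,\frac{\eta h}{(\eta+h)^2}\,\bigl(1+\|s_\eta\|+\|s_h\|\bigr)^2 .
\end{equation}

\subsection{The smoothed density}

Substituting $\psi_\eta$ into (\ref{D}) gives
\[
D_{\psi_\eta}=\frac{i\eta z}{x}\Bigl(\kappa\,Q_z(s_\eta)+(1-\kappa)\sum_j\frac1{(\lambda_j-z)^2}\Bigr),
\qquad Q_z(s):=s^2+\Bigl(1-\frac az\Bigr)s+\frac Nz .
\]
By (\ref{var}) and (\ref{key}) with $h=\eta$, the left side has norm at most $C(1+\|s_\eta\|)$. On the right, the prefactor has modulus at least $\eta$, and the sum has modulus at most $|s_\eta|/\eta$ by (\ref{ward}). Moreover the coefficients of $Q_z$ and $Q_x$ differ by at most $C\eta/N\le C/\eta$. Consequently
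\begin{equation}\label{Q}
\|Q_x(s_\eta)\|\le C\,(1+\|s_\eta\|)/\eta .
\end{equation}
The polynomial $Q_x$ is monic with coefficients bounded by $C$, so (\ref{Q}) implies $\|s_\eta\|^2\le C(1+\|s_\eta\|)$. As $\|s_\eta\|\le N$ is finite, it follows that
\begin{equation}\label{bound}
\|s_\eta\|\le C,\qquad \|Q_x(s_\eta)\|\le C/\eta .
\end{equation}

By the quadratic formula, the two roots of $Q_x$ have imaginary parts $\pm\pi\sigma(x)$. This includes the case of real roots, where $\sigma(x)=0$. Since $\im s_\eta>0$, the distance from $s_\eta$ to each root is at least $|\im s_\eta-\pi\sigma(x)|$. Thus $(\im s_\eta-\pi\sigma(x))^2\le|Q_x(s_\eta)|$, and (\ref{bound}) gives
\begin{equation}\label{smooth}
\Bigl|\frac1\pi\av{\im s_\eta}-\sigma(x)\Bigr|\le C\eta^{-1/2},\qquad 1\le\eta\le\sqrt N .
\end{equation}

\subsection{Removal of the smoothing}

Now fix $K=\lfloor\frac15\log N\rfloor\ge1$ and $\eta=K^{1/3}$, keeping $z=x+i\eta$. The scales $\eta_m=4^m\eta$, $1\le m\le K$, all lie in $[1,\sqrt N]$, because $4^KK^{1/3}\le8^K\le\sqrt N$. Average the displacements over these scales:
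\[
\xi:=\frac1K\sum_{m=1}^K\psi_{\eta_m},\qquad\text{so that}\quad \xi(x)=1 .
\]
By (\ref{key}) and (\ref{bound}), different scales are nearly orthogonal, and (\ref{var}) yields
\begin{equation}\label{small}
\|D_\xi\|^2\le\frac C{K^2}\sum_{m,n=1}^K4^{-|m-n|}\le\frac CK .
\end{equation}

In (\ref{jump}) take
\[
f(\lambda)=\frac1\pi\arctan\frac{\eta}{\lambda-x}.
\]
This jumps by $+1$ at $x$. Elsewhere $f'=-P$, where $P(\lambda):=\eta/(\pi|\lambda-z|^2)$. Since $\sum_jP(\lambda_j)=\im s_\eta/\pi$, we arrive at the exact formula
\begin{equation}\label{exact}
\rho(x)=\frac1\pi\av{\im s_\eta}-\av{D_\xi F}
-\Bigl\langle\sum_j\bigl(1-\xi(\lambda_j)\bigr)P(\lambda_j)\Bigr\rangle .
\end{equation}
The first term is given by (\ref{smooth}), and it remains to bound the other two.

For the second term, put $t=(\lambda-x)/\eta$. Uniformly in $t\neq0$,
\[
\arctan\frac1t=\frac t{1+t^2}+O\Bigl(\frac1{1+t^2}\Bigr),\qquad\text{while}\qquad
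\frac\eta{\lambda-z}=\frac{t+i}{1+t^2}.
\]
Summing over the particles gives $|F|\le C\eta|s_\eta|$. By the Cauchy--Schwarz inequality, (\ref{bound}) and (\ref{small}),
\[
|\av{D_\xi F}|\le C\eta K^{-1/2}.
\]

For the third term, put $w=x+i\eta_m$. Then $1-\psi_{\eta_m}(\lambda)=w(\lambda-x)/\bigl(x(\lambda-w)\bigr)$, and $|\lambda-x|\le|\lambda-z|$. The Cauchy--Schwarz inequality, (\ref{ward}) and (\ref{bound}) show that
\[
\Bigl\langle\sum_j|1-\psi_{\eta_m}(\lambda_j)|\,P(\lambda_j)\Bigr\rangle
\le C\eta\,\Bigl\langle\sum_j\frac1{|\lambda_j-z|\,|\lambda_j-w|}\Bigr\rangle
\le\frac{C\eta}{\sqrt{\eta\,\eta_m}}=C\,2^{-m}.
\]
Averaging over $m$ bounds the third term by $C/K$.

Inserting the three estimates into (\ref{exact}) gives
\[
|\rho(x)-\sigma(x)|\le C\bigl(\eta^{-1/2}+\eta K^{-1/2}+K^{-1}\bigr)\le CK^{-1/6}.
\]
Since $K\ge\frac1{10}\log N$, this proves (\ref{main}), and with it (\ref{limit}).

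\end{document}
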